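\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\pars}{(\bm{\beta},\bm{\gamma},\bm{\lambda})}

\title{Identifiability of Latent Class Models\\ with Covariate Effects on Every Item}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a regression latent class model, a covariate may change the class membership probabilities and may also act directly on the items. Existing conditions for the global identifiability of these two effects require the model to be identifiable without covariates, and Ouyang and Xu (2022) left sufficient and necessary conditions as an open problem. We show that, given enough covariate variation, much less is needed, even when every item has direct effects and no anchor item exists. First, under two nondegeneracy conditions, the rank condition of Huang and Bandeen-Roche (2004) gives global identifiability as soon as it survives the deletion of any one item. This holds at every such value of the item parameters, for almost all membership coefficients. Second, we determine exactly when generic identifiability holds with sufficiently many groups. For $C$ classes and $J\geq3$ items with $M$ categories, the condition is $C+J(M-1)<M^J$. For general binary-response cognitive diagnosis models with two or more attributes, every nonempty set of attributes must be required by more items than it has members, and the $Q$-matrix need not be known. We also bound the number of covariates required.
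\end{abstract}

\section{Introduction}

Latent class models describe a population as a mixture of unobserved subgroups, within which the responses to a set of items are independent. They are standard tools in medical and psychological measurement, and they include the Cognitive Diagnosis Models (CDMs) of educational testing. A covariate such as gender, country or age can enter these models in two ways. It may change the distribution of the classes, and it may change the responses of subjects in the same class. In educational measurement the first effect is called impact and the second differential item functioning. Fair comparisons between groups depend on telling them apart. The regression latent class model of Huang and Bandeen-Roche (2004) contains both.

Whether the data can separate the two effects is a question of identifiability. Without covariates, the classical tools are the Jacobian criterion of Goodman (1974) and the theorem of Kruskal (1977), from which Allman, Matias and Rhodes (2009) derived generic identifiability. Conditions for CDMs were given by Xu (2017) and Gu and Xu (2020, 2021). With covariates, Huang and Bandeen-Roche (2004) proposed linear independence of the class-specific response distributions as the key condition. Ouyang and Xu (2022) showed that this is insufficient and replaced it by conditions of Kruskal's type, which need about twice as many items. They asked for conditions that are both sufficient and necessary.

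Their argument recovers the parameters of each subject from that subject's response distribution alone. It therefore treats covariates as a source of parameters but not of information. It has been known since Hui and Walter (1980) that several populations can identify a model that one population cannot. That argument, however, needs items that behave identically in all populations. When all items have direct effects, each new population brings its own class probabilities and its own item shifts. In item response models with a continuous trait the two are confounded, and one must assume either anchor items, which have no direct effects, or some form of sparsity (Chen, Li, Ouyang and Xu, 2023; Wallin and Huang, 2026).

We show that for latent classes this confounding is exceptional. The response distributions of the model lie on shifted copies of one linear space, and our main technical result is that the union of these copies determines the individual copies. From this we obtain a corrected form of the condition of Huang and Bandeen-Roche (2004), which applies to polytomous items and to arbitrary restrictions on the item parameters. We also obtain sufficient and necessary conditions for generic identifiability from many groups, both for unrestricted models and for binary-response CDMs. For example, with seven binary items the condition of Ouyang and Xu (2022) allows 8 classes, and no argument based on a single subject can allow more than 16. The exact limit is 120.

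Section~\ref{sec:setup} defines the models and reviews earlier conditions. Section~\ref{sec:nec} gives necessary conditions, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:data} applies them to a TIMSS test design, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the Supplemental Material.

\section{Model Setup and Existing Works}\label{sec:setup}

\subsection{Regression Latent Class Models (RegLCMs)}

There are $N$ subjects, $J$ items and $C\geq2$ classes, indexed by $c=0,\dots,C-1$. Item $j$ has categories $0,\dots,M_j-1$, where $M_j\geq2$. Let $\mathcal S$ be the set of response patterns, and put
\[
S=|\mathcal S|=\prod_{j=1}^JM_j,\qquad m=\sum_{j=1}^J(M_j-1).
\]
Subject $i$ has primary covariates $\bm x_i=(1,x_{i1},\dots,x_{ip})^T$ and secondary covariates $\bm z_{ij}\in\mathbb R^q$ for each item. The two sets of covariates may overlap. The model is
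\begin{gather*}
P(\bm R_i=\bm r)=\sum_{c=0}^{C-1}\eta_c^i\prod_{j=1}^J\theta^i_{jr_jc},\\
\log\frac{\eta_c^i}{\eta_0^i}=\bm x_i^T\bm\beta_c,\qquad
\log\frac{\theta^i_{jbc}}{\theta^i_{j0c}}=\gamma_{jbc}+\bm z_{ij}^T\bm\lambda_{jb},
\end{gather*}
with $\bm\beta_0=\bm 0$, $\gamma_{j0c}=0$ and $\bm\lambda_{j0}=\bm 0$. The direct effects $\bm\lambda$ do not depend on the class, and they are otherwise unrestricted. Throughout the paper, the matrix with rows $\bm x_i^T$ has full column rank, and so does the matrix with rows $(1,\bm z_{ij}^T)$ for each $j$. This is Condition (A3) of Ouyang and Xu (2022).

We call $\pars$ \emph{identifiable} if every $C$-class parameter that gives all $N$ subjects the same response distributions is obtained from it by relabeling the classes. If its classes are distinct, then no model with fewer classes gives these distributions, because a class can always be split into two copies. A model is \emph{generically identifiable} if its parameters are identifiable outside a set of Lebesgue measure zero in its own parameter space.

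\subsection{Cognitive Diagnosis Models as Special RegLCMs}

In a regression CDM (RegCDM), the $C=2^K$ classes are the profiles $\bm\alpha\in\{0,1\}^K$ of $K$ attributes. A binary $J\times K$ matrix $Q$ specifies the set $\mathcal K_j=\{k:q_{jk}=1\}$ of attributes required by item $j$, which we assume to be nonempty. In the G-DINA framework (de la Torre, 2011), $\gamma_{jb\bm\alpha}$ is an arbitrary function of $(\alpha_k:k\in\mathcal K_j)$. We write
\[
\kappa=\max_j|\mathcal K_j|,\qquad \mathcal N(A)=\{j:\mathcal K_j\cap A\neq\emptyset\}\quad\text{for }A\subseteq\{1,\dots,K\}.
\]
Our definition of identifiability compares a RegCDM with all RegLCMs having $2^K$ classes, so it does not presume that $Q$ is known. When only RegCDMs with the same $Q$-matrix are compared, we say \emph{identifiable given $Q$}.

\subsection{Identifiability Conditions in Existing Literature}

Let $\bm\Phi$ be the $S\times C$ matrix whose $c$th column is the response distribution of class $c$ at $\bm z=\bm 0$. We keep the row of the reference pattern. Apart from regularity conditions, Huang and Bandeen-Roche (2004) require $C(m+1)\leq S$ and full column rank of $\bm\Phi$. These are Conditions (A1) and (A4) in Ouyang and Xu (2022). Local identifiability with covariates was also studied by Forcina (2008).

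For global identifiability, Ouyang and Xu (2022) require a division of the items into three sets that satisfies Kruskal's inequality. For $M$ categories per item, they obtain generic identifiability when $J\geq2\lceil\log_MC\rceil+1$. For RegCDMs, their Condition (C4$''$), taken from Gu and Xu (2020), asks that $Q$ contain two disjoint $K\times K$ blocks with unit diagonals and that the remaining items cover every attribute. Conditions of this form are also used in recent diagnostic models with covariates (Huang, Ouyang and Kang, 2026). Without covariates, weaker conditions are known for special measurement models (Gu, 2022; Lin and Xu, 2026), while the general model with unknown $Q$ needs three items per attribute (Gu and Xu, 2021).

If there are no direct effects, enough populations reveal the column space of $\bm\Phi$. Uniqueness then follows when this space contains no product distributions other than the classes, a familiar principle in tensor decomposition (Jiang and Sidiropoulos, 2004). With direct effects, the populations lie in different linear spaces and the principle does not apply.

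\section{Necessary Conditions under Multiple-Group Designs}\label{sec:nec}

A \emph{multiple-group design} has $p+1$ groups, and its $p$ group indicators serve as the primary covariates and as the secondary covariates of every item. The data example of Ouyang and Xu (2022) is the case $p=1$. In such a design the linear forms of the two regressions impose no restrictions, so identification has to come from the measurement model. Any condition that is sufficient for all full-rank designs must be sufficient for these.

Full column rank of $\bm\Phi$ is necessary here, since a linear relation among its columns lets us perturb the class probabilities of each group. Counting parameters gives two more restrictions.

\begin{proposition}\label{prop:nec}
Consider a multiple-group design.
\begin{enumerate}[label=(\roman*)]
\item Almost no parameter of a RegLCM is locally identifiable unless
\begin{equation}\label{eq:count1}
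(C-1)m\leq(p+1)(S-C-m).
\end{equation}
\item Almost no parameter of a binary-response RegCDM is locally identifiable given $Q$ unless, for every nonempty set $A$ of attributes,
\begin{equation}\label{eq:count2}
\sum_{j\in\mathcal N(A)}\big(2^{|\mathcal K_j|}+p\big)\leq(p+1)\,2^K\big(2^{|\mathcal N(A)|-|A|}-1\big).
\end{equation}
\end{enumerate}
\end{proposition}

Whatever the number of groups, \eqref{eq:count1} forces $C+m<S$ and \eqref{eq:count2} forces $|\mathcal N(A)|>|A|$. We next show that these two conditions are also sufficient.

\section{Sufficient and Necessary Identifiability Conditions}\label{sec:main}

We first assume that the covariates vary enough, in either of the following senses. Theorem~\ref{thm:few} treats smaller designs.
\begin{enumerate}[label=(D\arabic*),leftmargin=1.5cm]
\item\label{D1} $p\geq(C-1)m$.
\item\label{D2} $p\geq1$ and $N>(C-1)m$. The subjects' covariates are independent draws from one distribution, under which $x_{i1}$ has a continuous conditional distribution given the other covariates. Secondary covariates may be copies of $x_{i1}$, and such copies are left out of the conditioning.
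\end{enumerate}
Under \ref{D2}, the conclusions below hold with probability one on the event that the design has full rank.

\begin{theorem}[Identifiability at Fixed Item Parameters]\label{thm:point}
Consider a RegLCM with polytomous responses whose intercepts $\bm\gamma$ satisfy the following conditions.
\begin{enumerate}[label=(L\arabic*),leftmargin=1.5cm]
\item\label{L1} For each item $j$, the matrix $\bm\Phi$ of the test without item $j$ has rank $C$.
\item\label{L2} For each pattern $\bm r^0$, the rows of $\bm\Phi$ whose patterns differ from $\bm r^0$ in at least two items have rank $C$.
\item\label{L3} For each item $j$ and categories $b\neq b'$, the log-odds $\gamma_{jbc}-\gamma_{jb'c}$ is not the same in all classes.
\end{enumerate}
Under \ref{D1} or \ref{D2}, $\pars$ is identifiable for every $\bm\lambda$ and almost every $\bm\beta$.
\end{theorem}

Condition \ref{L1} is the rank condition of Huang and Bandeen-Roche (2004) with one item to spare. Condition \ref{L2} holds whenever some pair of items can be deleted without loss of rank. No genericity is required of $\bm\gamma$, so the theorem applies to every restricted latent class model. For instance, if $K\geq2$ and $Q$ contains two identity matrices, then \ref{L3} implies \ref{L1} and \ref{L2}, and no third block of items is needed. Some values of $\bm\beta$ must be excluded, because zero slopes and $\bm\lambda=\bm0$ give back the model without covariates.

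The role of \ref{L2} is to exclude the confounding that is familiar from continuous traits.

\begin{example}\label{ex:rasch}
Take $J\geq2$ binary items, $C=J$ classes and the Rasch structure $\gamma_{j1c}=\tau_c+d_j$, with distinct $\tau_c$ and $\tau_0=0$. Condition \ref{L3} is clear, and \ref{L1} follows from the Vandermonde determinant. In a multiple-group design, this submodel has $(J-1)+(p+1)(2J-1)$ parameters. The distribution of each group is determined by $2J-1$ numbers, namely its total score distribution and its differences of item difficulties. Hence almost none of these parameters is identifiable, however many groups there are, and \ref{L2} cannot be dropped.
\end{example}

For generic item parameters we can go beyond \ref{L1}, up to the limit in Proposition~\ref{prop:nec}.

\begin{theorem}[Generic Identifiability for RegLCMs]\label{thm:lcm}
Suppose that $S/M_j>m$ for every $j$, as holds for any $J\geq3$ items with a common number of categories. Under \ref{D1} or \ref{D2}, the RegLCM is generically identifiable if
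\begin{equation}\label{eq:threshold}
C+\sum_{j=1}^J(M_j-1)<\prod_{j=1}^JM_j .
\end{equation}
If \eqref{eq:threshold} fails, it is not generically identifiable under any multiple-group design.
\end{theorem}

Inequality \eqref{eq:threshold} is also the range in which the classical trisecant lemma gives uniqueness without direct effects. Thus direct effects on all items can be allowed throughout that range. At the largest admissible value $C=S-m-1$, inequality \eqref{eq:count1} reads $p\geq(C-1)m-1$. So the bound in \ref{D1} cannot in general be lowered by more than one.

\begin{theorem}[Generic Identifiability for RegCDMs]\label{thm:cdm}
Consider a binary-response RegCDM with $K\geq2$. Under \ref{D1} or \ref{D2}, it is generically identifiable if the following condition holds.
\begin{enumerate}[label=(H),leftmargin=1.5cm]
\item\label{H} $|\mathcal N(A)|\geq|A|+1$ for every nonempty set $A$ of attributes.
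\end{enumerate}
In that case $K$, and $Q$ up to the order of its columns, can generically be recovered from the response distributions. If \ref{H} fails, the model is not generically identifiable under any multiple-group design, even given $Q$.
\end{theorem}

By Hall's marriage theorem, \ref{H} says that after any one row is deleted, $Q$ still contains a $K\times K$ block with unit diagonal. It can hold with $K+1$ items, whereas (C4$''$) needs at least $2K+1$. It does not limit the number of attributes that an item requires.

\begin{remark}
Covariates can identify a model that is not even locally identifiable without them. Let $K=2$, and let $Q$ have three rows $(1,0)$ and two rows $(1,1)$. Conditions (A1) and \ref{H} hold, so Theorem~\ref{thm:cdm} applies. However, (C4$''$) fails. Also \eqref{eq:count2} fails at $p=0$ and $A=\{2\}$, so the Jacobian without covariates is rank deficient. The necessity assertions in Theorem 2 and Example 1 of Ouyang and Xu (2022) therefore do not extend from a single subject to general designs.
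\end{remark}

Far fewer covariates than in \ref{D1} are usually enough.

\begin{theorem}[Generic Identifiability with Few Covariates]\label{thm:few}
Consider any full-rank design with $p\geq1$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $S/M_j>m$ for every $j$. Let $2\leq k\leq C$ be such that the $k$-class model without covariates has a Jacobian of full column rank at some point. The RegLCM is generically identifiable if
\[
C\leq\min\{1+p(k-1),\ S-km\}.
\]
\item A binary-response RegCDM with $K\geq2$ is generically identifiable given $Q$ if \ref{H} holds and
\begin{equation}\label{eq:few}
(K+1)\big(2^{\kappa+1}+p-1\big)\leq p\,2^K .
\end{equation}
\end{enumerate}
\end{theorem}

For $J\geq5$ binary items, the Jacobian condition in (i) holds whenever $k(J+1)\leq2^J$ (Catalisano, Geramita and Gimigliano, 2011). Taking $J=7$ and $k=10$ shows that seven covariates identify 58 classes, while \eqref{eq:count1} shows that six are necessary in a multiple-group design.

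Inequality \eqref{eq:few} holds for every $Q$ when $p\geq\max\{21,2K+3\}$. This has the right order: for $K+1$ items that each require all attributes, \eqref{eq:count2} forces $p\geq K+1$. At the other extreme, a single binary covariate is enough when $2^{K-\kappa}\geq2(K+1)$.

\section{Data Example}\label{sec:data}

We revisit the TIMSS 2007 design of Park and Lee (2014), using the $Q$-matrix in Table 1 of Ouyang and Xu (2022). It has 25 binary items, $K=7$ and $\kappa=3$. Gender affects the attribute distribution and every item, so this is a multiple-group design with $p=1$. Both sides of \eqref{eq:few} equal 128. By Proposition~\ref{prop:nec} and Theorem~\ref{thm:few}, a subtest is generically identifiable given $Q$ if and only if it satisfies \ref{H}.

This determines the length of the shortest identifiable subtest. No item requires attributes from two of the sets $\{3\}$, $\{2,7\}$ and $\{4,5,6\}$, so \ref{H} needs at least $2+3+4=9$ items. Table~\ref{tab} assigns to each attribute two items that require it. These pairs form the paths 17--5--12--14--2 and 9--6--7--11. Any nonempty set of edges in a forest covers more vertices than it has edges, so these nine items satisfy \ref{H}. Condition (C4$''$) would need at least 15 items.

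\begin{table}[h]
\centering
\begin{tabular}{c|ccccccc}
\hline
Attribute&$\alpha_1$&$\alpha_2$&$\alpha_3$&$\alpha_4$&$\alpha_5$&$\alpha_6$&$\alpha_7$\\
\hline
Items&5, 12&2, 14&5, 17&7, 11&6, 9&6, 7&12, 14\\
\hline
\end{tabular}
\caption{A shortest generically identifiable subtest for TIMSS 2007.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

We have shown that the direct and mediated effects of covariates in a latent class model can be separated without anchor items or sparsity. With enough groups, Theorems~\ref{thm:lcm} and~\ref{thm:cdm} give the sufficient and necessary conditions for generic identifiability that Ouyang and Xu (2022) asked for. The essential assumption is that the direct effects are the same in all classes on the logit scale. The linear form of a competing model's regressions is used only in the last step, where the coefficients are read off.

Several questions remain. Our necessity results concern multiple-group designs, and other designs may identify more through the functional form of the regressions. We have bounded the smallest sufficient number of covariates but have not determined it. Exact conditions are also missing for polytomous-response RegCDMs and for tests with $S/M_j\leq m$, where Theorem~\ref{thm:point} gives only sufficient conditions. Finally, a model that owes its identifiability to covariates will be estimated poorly when their effects on class membership are weak, and it would be useful to quantify this.

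\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Allman, E. S., Matias, C., \& Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics, 37}, 3099--3132.
\item Catalisano, M. V., Geramita, A. V., \& Gimigliano, A. (2002). Ranks of tensors, secant varieties of Segre varieties and fat points. \emph{Linear Algebra and its Applications, 355}, 263--285.
\item Catalisano, M. V., Geramita, A. V., \& Gimigliano, A. (2011). Secant varieties of $\mathbb P^1\times\cdots\times\mathbb P^1$ ($n$-times) are not defective for $n\geq5$. \emph{Journal of Algebraic Geometry, 20}, 295--327.
\item Chen, Y., Li, C., Ouyang, J., \& Xu, G. (2023). DIF statistical inference without knowing anchoring items. \emph{Psychometrika, 88}, 1097--1122.
\item Chiantini, L., \& Ciliberto, C. (2002). Weakly defective varieties. \emph{Transactions of the American Mathematical Society, 354}, 151--178.
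\item de la Torre, J. (2011). The generalized DINA model framework. \emph{Psychometrika, 76}, 179--199.
\item Dickenstein, A., Feichtner, E. M., \& Sturmfels, B. (2007). Tropical discriminants. \emph{Journal of the American Mathematical Society, 20}, 1111--1133.
\item Forcina, A. (2008). Identifiability of extended latent class models with individual covariates. \emph{Computational Statistics \& Data Analysis, 52}, 5263--5268.
\item Goodman, L. A. (1974). Exploratory latent structure analysis using both identifiable and unidentifiable models. \emph{Biometrika, 61}, 215--231.
\item Gu, Y. (2022). Blessing of dependence: Identifiability and geometry of discrete models with multiple binary latent variables. arXiv:2203.04403.
\item Gu, Y., \& Xu, G. (2020). Partial identifiability of restricted latent class models. \emph{Annals of Statistics, 48}, 2082--2107.
\item Gu, Y., \& Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the $Q$-matrix. \emph{Statistica Sinica, 31}, 449--472.
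\item Huang, G.-H., \& Bandeen-Roche, K. (2004). Building an identifiable latent class model with covariate effects on underlying and measured variables. \emph{Psychometrika, 69}, 5--32.
\item Huang, Z., Ouyang, J., \& Kang, K. (2026). Endogeneity-aware cognitive diagnostic model for multidomain ordinal assessments. arXiv:2608.10913.
\item Hui, S. L., \& Walter, S. D. (1980). Estimating the error rates of diagnostic tests. \emph{Biometrics, 36}, 167--171.
\item Jiang, T., \& Sidiropoulos, N. D. (2004). Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints. \emph{IEEE Transactions on Signal Processing, 52}, 2625--2636.
\item Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications, 18}, 95--138.
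\item Lin, M., \& Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.
\item Lov\'asz, L. (1970). A generalization of K\"onig's theorem. \emph{Acta Mathematica Academiae Scientiarum Hungaricae, 21}, 443--446.
\item Massarenti, A., \& Mella, M. (2024). Bronowski's conjecture and the identifiability of projective varieties. \emph{Duke Mathematical Journal, 173}.
\item Ouyang, J., \& Xu, G. (2022). Identifiability of latent class models with covariates. \emph{Psychometrika, 87}, 1343--1360. Numbering follows arXiv:2103.14885.
\item Park, Y. S., \& Lee, Y.-S. (2014). An extension of the DINA model using covariates. \emph{Applied Psychological Measurement, 38}, 376--390.
\item Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science, 12}, 553--583.
\item Wallin, G., \& Huang, Q. (2026). A regularised latent-class item response model for detecting measurement non-invariance in ordinal response scales. arXiv:2601.17612.
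\item Xu, G. (2017). Identifiability of restricted latent class models with binary responses. \emph{Annals of Statistics, 45}, 675--707.
\end{list}
\endgroup

\newpage
\begin{center}\textbf{\large Supplemental Material}\end{center}

Section~\ref{app:A} states three lemmas and proves the results of the paper. Section~\ref{app:B} proves the lemmas.

\appendix
\section{Proofs of Propositions and Theorems}\label{app:A}

We work over the complex numbers. Closure, density and dimension refer to the Zariski topology, while limits and compactness refer to the usual topology. A property is generic if it holds outside a proper algebraic subset. We use Chevalley's theorem and the theorem on fiber dimensions without further mention.

Let $\T=(\CC^*)^m$ be the group of arrays $s=(s_{jb})$ with nonzero entries and $s_{j0}=1$. Define $\psi(s)\in\CC^{\mathcal S}$ by $\psi(s)_{\bm r}=\prod_js_{jr_j}$, and let $\T$ act on $\CC^{\mathcal S}$ by $(s\cdot v)_{\bm r}=\psi(s)_{\bm r}v_{\bm r}$. For $u=(u_0,\dots,u_{C-1})\in\T^C$, let $\Psi_u$ be the matrix with columns $\psi(u_c)$. Write $W_u$ for its column space and $Y_u$ for the closure of $\T\cdot W_u$. Note that $s\cdot W_u=W_{su}$, where $su=(su_0,\dots,su_{C-1})$.

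For a RegLCM, put $u_{jbc}=\exp(\gamma_{jbc})$, abbreviated as $u=e^{\bm\gamma}$. Then $\Psi_u$ equals $\bm\Phi$ up to column scaling, and the response distribution of subject $i$ is $t_i\cdot w_i$, where
\begin{equation}\label{eq:tilt}
(t_i)_{jb}=\exp(\bm z_{ij}^T\bm\lambda_{jb}),\qquad w_i=\Psi_ua_i,\qquad a_{ic}=\eta^i_c\prod_j\theta^i_{j0c}.
\end{equation}
The invariance of ranks under this action was used by Huang and Bandeen-Roche (2004) and by Ouyang and Xu (2022).

For $u,u'\in\T^C$, define
\[
E(u,u')=\{w\in W_u:\ w\in s\cdot W_{u'}\text{ for some }s\in\T\text{ with }s\cdot W_{u'}\neq W_u\}.
\]
This set is a cone, is constructible jointly in $(u,u',w)$, and is unchanged when $u'$ is replaced by $su'$. We call $u$ \emph{rigid} if both of the following hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=1.5cm]
\item\label{R1} $\dim W_u=C$, and $\psi(s)\in W_u$ only if $s$ is one of the $u_c$.
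\item\label{R2} For every $u'\in\T^C$, the set $E(u,u')$ is not dense in $W_u$.
\end{enumerate}

The first lemma turns rigidity into identifiability. The device of removing competitors by further generic observations is standard; see Sontag (2002) and, for a related principle, Massarenti and Mella (2024).

\begin{lemma}\label{lem:transfer}
\begin{enumerate}[label=(\roman*)]
\item If $e^{\bm\gamma}$ is rigid and \ref{D1} or \ref{D2} holds, then $\pars$ is identifiable for every $\bm\lambda$ and almost every $\bm\beta$.
\item Let $\mathcal U$ be $\T^C$ or its subgroup defined by the restrictions of a $Q$-matrix. Suppose that a generic $u\in\mathcal U$ is rigid, and that the map
\[
G:\mathcal U\times\T^{p-1}\times(\CC^C)^p\to(\CC^{\mathcal S})^p,\qquad
G(u,t,a)=(t_g\cdot\Psi_ua_g)_{g=1}^p,\quad t_1=1,
\]
has an injective differential at some point. Then, under any full-rank design with $p$ primary covariates, the model with $e^{\bm\gamma}\in\mathcal U$ is generically identifiable among the parameters of that model.
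\end{enumerate}
\end{lemma}

The main step is to verify \ref{R2}. Call $v$ a \emph{boundary limit} of $W_u$ if $s\cdot w\to v$ along a sequence of pairs $(s,w)\in\T\times W_u$ in which $s$ leaves every compact subset of $\T$. Such degenerations are the subject of tropical geometry, and varieties of the form $Y_u$ appear in Dickenstein, Feichtner and Sturmfels (2007). We need only the following lemma.

\begin{lemma}\label{lem:boundary}
Suppose that $\dim W_u=C$. Let $D\subseteq\CC^{\mathcal S}$ be a $\T$-invariant algebraic set that contains all boundary limits of $W_u$ but does not contain $W_u$. If $E(u,u')$ is dense in $W_u$, then $Y_{u'}=Y_u$ and $D\cap W_{u'}$ has codimension one in $W_{u'}$.
\end{lemma}

To locate a boundary limit $v$, we pass to a subsequence with the following properties. For each item $j$, a fixed category $r_j^0$ minimizes $|s_{jb}|$. Each of the numbers
\[
\omega_{jb}=\log|s_{jb}/s_{jr_j^0}|\geq0
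\]
converges in $[0,\infty]$, and the ratio $s_{jb}/s_{jr_j^0}$ itself converges when $\omega_{jb}$ is bounded. Among the pairs $(j,b)$ with $b\neq r_j^0$, the largest value $\omega^+$ and the smallest value $\omega^-$ are attained at fixed pairs $(j^+,b^+)$ and $(j^-,b^-)$. Then $\omega^+\to\infty$.

Let $\bm r^1$ be $\bm r^0$ with the response to item $j^-$ changed to $b^-$. Writing $\omega(\bm r)=\sum_j\omega_{jr_j}$, we have $\omega(\bm r^0)=0$ and $\omega(\bm r^1)=\omega^-$. Suppose that the rows of $\Psi_u$ indexed by $\mathcal R\subseteq\mathcal S$ have rank $C$. For each $\bm r$ there are then constants $d_{\bm r'}$ with $w_{\bm r}=\sum_{\bm r'\in\mathcal R}d_{\bm r'}w_{\bm r'}$ on $W_u$, so that
\[
|(s\cdot w)_{\bm r}|\leq\sum_{\bm r'\in\mathcal R}|d_{\bm r'}|\,e^{\omega(\bm r)-\omega(\bm r')}\,|(s\cdot w)_{\bm r'}|.
\]
Consequently,
\begin{equation}\label{eq:vanish}
v_{\bm r}=0\quad\text{whenever}\quad\min_{\bm r'\in\mathcal R}\omega(\bm r')-\omega(\bm r)\to\infty .
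\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
A real analytic map into a space of smaller dimension has locally constant rank outside a null set, and its level sets have positive dimension there. It therefore suffices to count dimensions.

In (i), there are $(p+1)(C-1)+Cm+pm$ parameters and $(p+1)(S-1)$ free probabilities. This gives \eqref{eq:count1}.

In (ii), hold the parameters of the items outside $\mathcal N(A)$ fixed. These items do not depend on the attributes in $A$. Hence the distribution of each group is determined by the joint distribution of $(\alpha_k:k\notin A)$ and $(R_j:j\in\mathcal N(A))$. Over all groups, these tables have $(p+1)(2^{K-|A|+|\mathcal N(A)|}-1)$ free entries. They are functions of $(p+1)(2^K-1)+\sum_{j\in\mathcal N(A)}(2^{|\mathcal K_j|}+p)$ parameters. This gives \eqref{eq:count2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
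We show that $u\in\T^C$ is rigid if $\Psi_u$ satisfies \ref{L1} and \ref{L2} and no ratio $u_{jbc}/u_{jb'c}$ with $b\neq b'$ is constant in $c$. Lemma~\ref{lem:transfer}(i) then gives the theorem. The \emph{slice} $(j,b)$ of a vector is its restriction to the patterns with $r_j=b$. The slice $(j,b)$ of $\psi(u_c)$ is $u_{jbc}\psi_c^{-j}$, where the vectors $\psi_c^{-j}$ are linearly independent by \ref{L1}.

\textit{Step 1}: We verify \ref{R1}. The independence just noted gives $\dim W_u=C$. Suppose that $\psi(s)=\sum_ca_c\psi(u_c)$. Subtracting $s_{jb}$ times slice $(j,0)$ from slice $(j,b)$ gives $\sum_ca_c(u_{jbc}-s_{jb})\psi_c^{-j}=0$ for all $(j,b)$. Hence $s=u_c$ for any $c$ with $a_c\neq0$.

\textit{Step 2}: Let $D$ be the union of the subspaces $\{v_{\bm r}=v_{\bm r'}=0\}$ over all patterns $\bm r,\bm r'$ that differ in exactly one item. It is $\T$-invariant and does not contain $\psi(u_0)$. We show that it contains every boundary limit $v$.

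By \ref{L1}, the rows in slice $(j^+,b^+)$ have rank $C$, and their patterns satisfy $\omega\geq\omega^+$. So \eqref{eq:vanish} gives $v_{\bm r^0}=0$. If $\omega^-$ is bounded, it also gives $v_{\bm r^1}=0$. If $\omega^-\to\infty$, we use instead the rows in \ref{L2}. Their patterns satisfy $\omega\geq2\omega^-$, so again $v_{\bm r^1}=0$.

\textit{Step 3}: Suppose that $E(u,u')$ is dense. By Lemma~\ref{lem:boundary}, $Y_{u'}=Y_u$, and two coordinates whose patterns differ in exactly one item $j$ are proportional on $W_{u'}$. If $b$ and $b'$ are the two categories involved, then $u'_{jbc}/u'_{jb'c}$ is constant in $c$. The slices $(j,b)$ and $(j,b')$ are therefore linearly dependent for every vector of $\T\cdot W_{u'}$, and hence for every vector of its closure $Y_u$. Applied to $\sum_c\psi(u_c)$, this shows that $u_{jbc}/u_{jb'c}$ is constant in $c$, a contradiction. Thus \ref{R2} holds.
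\end{proof}

In the next two proofs we show that a generic $u$ in the model is rigid. Then $e^{\bm\gamma}$ is rigid for almost every real $\bm\gamma$, and sufficiency follows from Lemma~\ref{lem:transfer}(i) and Fubini's theorem. (The nonidentifiable parameters form a $\sigma$-compact set, which is measurable.) In both cases necessity follows from Proposition~\ref{prop:nec}.

\begin{proof}[Proof of Theorem~\ref{thm:lcm}]
Let $U$ be the set of $u$ that satisfy \ref{R1} and for which any $C$ rows of $\Psi_u$ are independent. It is constructible and $\T$-invariant. The row condition is generic because distinct monomials are linearly independent functions.

For \ref{R1} we use the trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6). It states that if an irreducible variety of dimension $m$ spans $\mathbb P^{S-1}$ and $C+m<S$, then the span of $C$ generic points of the variety meets it only in those points. Applied to the variety of rank-one tensors, it shows that \ref{R1} is generic. So a generic $u$ lies in $U$.

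\textit{Step 1}: Let $u\in U$, and let $v$ be a boundary limit of $W_u$. Put $F=\prod_jF_j$, where $F_j$ consists of the categories $b$ for which $\omega_{jb}$ is bounded. Then $F\neq\mathcal S$.

If $|F|=1$, then $\omega^-\to\infty$. There are $S-1-m\geq C$ patterns that differ from $\bm r^0$ in at least two items, so their rows have rank $C$. By \eqref{eq:vanish}, $v_{\bm r^0}=v_{\bm r^1}=0$.

If $|F|\geq2$, consider the vectors $\psi(s)_{\bm r^0}w\in W_u$. Their coordinates are $(s\cdot w)_{\bm r}\,\psi(s)_{\bm r^0}/\psi(s)_{\bm r}$, so they converge to a vector in the subspace $W_F$ of elements of $W_u$ that vanish outside $F$. The restriction $v|_F$ therefore lies in the closure $Y_F$ of $(\T\cdot W_F)|_F$. If $S-|F|\geq C$, then $W_F=0$, and again two coordinates of $v$ vanish. Otherwise $\dim W_F=C-S+|F|$. Up to scalars, $\T$ acts on $\CC^F$ through a group of dimension $\sum_j(|F_j|-1)\leq m-1$. Hence
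\[
\dim Y_F\leq C-S+|F|+m-1 .
\]

Let $D$ be the union of all coordinate subspaces of codimension two and of the sets $\{v:v|_F\in Y_F\}$, over the product sets $F\neq\mathcal S$ with $S-|F|<C$. It is algebraic and $\T$-invariant, and it contains all boundary limits of $W_u$.

\textit{Step 2}: Let $u'\in U$. Any two coordinates are independent on $W_{u'}$, and restriction to $F$ has rank $\min\{C,|F|\}$ on $W_{u'}$. So the set $\{v\in W_{u'}:v|_F\in Y_F\}$ has codimension at least
\[
\min\{C,|F|\}-\dim Y_F\geq\min\{S-|F|,\ S-C\}-m+1\geq2 .
\]
Here we used $S-C>m$ and $S-|F|\geq\min_jS/M_j>m$. Thus $D\cap W_{u'}$ has codimension at least two. Taking $u'=u$ shows that $D$ does not contain $W_u$. Lemma~\ref{lem:boundary} now shows that $E(u,u')$ is not dense for any $u,u'\in U$.

\textit{Step 3}: It remains to treat $u'\notin U$. Suppose first that $u,\tilde u\in U$ and $Y_u=Y_{\tilde u}$. The set $\T\cdot W_{\tilde u}$ contains a dense open $\T$-invariant subset of $Y_u$, so it contains a generic point of $W_u$. By Step 2, $W_u=s\cdot W_{\tilde u}$ for some $s$. By \ref{R1}, $u$ is then a permutation of $s\tilde u$.

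If $u\in U$ and $E(u,u')$ is dense, Lemma~\ref{lem:boundary} gives $Y_u=Y_{u'}$. Normalize $u_0=u_0'=1$. By the preceding paragraph, each $u'$ arises in this way from only finitely many $u\in U$. The normalized $u'\notin U$ form a set of dimension less than $(C-1)m$, and hence so do the corresponding $u$. A generic $u$ is therefore rigid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cdm}]
Write $u_{j\bm\alpha}$ for $u_{j1\bm\alpha}$. By the proof of Theorem~\ref{thm:point}, it suffices to verify \ref{L1}--\ref{L3} for a generic $u$ in the model. Condition \ref{L3} is generic because every $\mathcal K_j$ is nonempty. Each of the finitely many rank conditions is generic once it holds at one point.

Given any item $j_0$, Condition \ref{H} and Hall's theorem provide distinct items $j(1),\dots,j(K)$, all different from $j_0$, with $k\in\mathcal K_{j(k)}$. Set $u_{j(k)\bm\alpha}=2^{\alpha_k}$. The patterns supported on these items give the rows $f_A(\bm\alpha)=\prod_{k\in A}2^{\alpha_k}$ for $A\subseteq\{1,\dots,K\}$. These functions form a basis, which proves \ref{L1}.

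If $J\geq K+2$, the same construction shows that two items can be deleted without loss of rank. Fixing their responses at values different from those in $\bm r^0$ gives \ref{L2}.

Now let $J=K+1$. Since $Q$ has at least $2K>J$ ones, some item $j_0$ requires two attributes, say 1 and 2. Use the construction above and set $u_{j_0\bm\alpha}=f_{\{1,2\}}(\bm\alpha)$. The pattern with ones at $j_0$ and at $j(k)$ for $k\in A\neq\emptyset$ gives the row $f_{\{1,2\}}f_A$. The pattern with ones at $j(1)$ and $j(2)$ gives the row $f_{\{1,2\}}f_\emptyset$. These rows form a basis, which proves \ref{L2} for $\bm r^0=\bm0$. The other patterns $\bm r^0$ follow by exchanging the two categories of some items, which preserves the model.

Finally, the response distributions determine the smallest number of classes, $2^K$, and they determine $\bm\gamma$ up to relabeling. For generic $\bm\gamma$ and any set $I$ of items, the number of distinct vectors $(\gamma_{j1\bm\alpha}:j\in I)$ is $2^{|\bigcup_{j\in I}\mathcal K_j|}$. By inclusion and exclusion, the sizes of these unions determine how often each column occurs in $Q$.
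\end{proof}

For Theorem~\ref{thm:few}(ii), we evaluate the differential of $G$ at a point built from a parity-check code. Codes were used to bound the dimensions of secant varieties by Catalisano, Geramita and Gimigliano (2002). We need a theorem of Lov\'asz (1970): if the union of any $l\geq1$ members of a finite family of sets has at least $l+1$ elements, then two elements can be chosen from each member so that the chosen pairs are the distinct edges of a forest.

Under \ref{H}, this gives a forest on the $J$ items with one edge for each attribute $k$, joining two items that require $k$. For a profile $\bm\alpha$, let $\partial\bm\alpha\in\mathbb F_2^J$ record at each item the parity of the number of incident edges $k$ with $\alpha_k=1$. The map $\partial$ is a linear bijection onto the vectors that have even weight on every component of the forest.

Fix a component $\mathcal B$, with $n\leq K+1$ items. Let $\xi=(\xi_j:j\in\mathcal B)$, where $\xi_j$ is a complex function of $(\alpha_k:k\in\mathcal K_j)$, and identify $h\in\CC^n$ with a tuple of constant functions. Define a $2^K\times2^K$ matrix $L_\xi$ as follows. Its columns are indexed by profiles, and its rows by the $y\in\mathbb F_2^J$ that have odd weight on $\mathcal B$ and even weight on the other components. Its $(y,\bm\alpha)$ entry is $\xi_j(\bm\alpha)$ if $y=\partial\bm\alpha+\bm e_j$ for some $j\in\mathcal B$, and is zero otherwise. Here $\bm e_j$ is the $j$th unit vector.

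\begin{lemma}\label{lem:rank}
Let $0\leq e\leq2^K$.
\begin{enumerate}[label=(\roman*)]
\item The set $\{\xi:\rank L_\xi\leq e\}$ has dimension at most $n2^{\kappa+1-K}e$.
\item For each $\xi$, the set $\{h\in\CC^n:\rank L_{\xi+h}\leq e\}$ has dimension at most $n2^{-K}e$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
In both parts a generic $u$ is rigid, by the proofs of Theorems~\ref{thm:lcm} and~\ref{thm:cdm}. By Lemma~\ref{lem:transfer}(ii), we need a point at which $G$ has an injective differential. Let $\xi$, $h_g$ and $\dot a_g$ be variations of $\log u$, $\log t_g$ and $a_g$, with $h_1=0$. They lie in the kernel exactly when, for $g=1,\dots,p$,
\begin{equation}\label{eq:kernel}
\sum_c\dot a_{gc}\,\psi(u_c)+\sum_ca_{gc}\sum_{j}\sum_{b\geq1}(\xi_{jbc}+h_{gjb})\,\psi_{jb}(u_c)=0,
\end{equation}
where $\psi_{jb}(s)_{\bm r}=\mathbb I\{r_j=b\}\psi(s)_{\bm r}$.

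\textit{Part (i)}: By the Jacobian assumption, the $k(m+1)$ vectors $\psi(u_c)$ and $\psi_{jb}(u_c)$ of $k$ generic classes are independent. The vectors $\psi(s)$ span $\CC^{\mathcal S}$ and $C+km\leq S$. So independence persists when we add $\psi(u_c)$ for $C-k$ further generic classes. For a generic $u$, this holds for every choice of the $k$ classes.

Since $C\leq1+p(k-1)$, the classes can be covered by $p$ sets $A_g$ of size at most $k$, each containing class 0. Let $a_g$ be the indicator of $A_g$. Then \eqref{eq:kernel} gives $\dot a_g=0$ and $\xi_c+h_g=0$ for $c\in A_g$. The case $g=1$ gives $\xi_0=0$. Hence all $h_g$ vanish, and so do all $\xi_c$.

\textit{Part (ii)}: Take $u_{j\bm\alpha}=(-1)^{(\partial\bm\alpha)_j}$, which respects $Q$. In the basis $\chi_y(\bm r)=(-1)^{y^T\bm r}$, $y\in\mathbb F_2^J$, we have
\[
\psi(u_{\bm\alpha})=\chi_{\partial\bm\alpha},\qquad
\psi_{j1}(u_{\bm\alpha})=\tfrac12\big(\chi_{\partial\bm\alpha}-\chi_{\partial\bm\alpha+\bm e_j}\big).
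\]
Fix a component $\mathcal B$, and let $\xi^g$ be the restriction of $\xi+h_g$ to its items. Comparing coefficients in \eqref{eq:kernel} gives $L_{\xi^g}a_g=0$ for every $g$.

Consider the nonzero tuples $(\xi^1,\dots,\xi^p)$ whose differences are constant functions and whose matrices have given ranks $e_1,\dots,e_p$. By symmetry, suppose that $e_1$ is the smallest rank. By Lemma~\ref{lem:rank}, these tuples form a set of dimension at most $d=n2^{-K}(2^{\kappa+1}e_1+e_2+\dots+e_p)$. Since $n\leq K+1\leq2^K$, inequality \eqref{eq:few} gives
\[
2^K\Big(\sum_ge_g-d\Big)\geq e_1\big\{p2^K-n(2^{\kappa+1}+p-1)\big\}\geq0 .
\]
For each tuple, the equations $L_{\xi^g}a_g=0$ define a subspace of codimension $\sum_ge_g$. The pairs formed by a tuple and a solution $a=(a_1,\dots,a_p)$ thus have dimension at most $p2^K$. A tuple can be rescaled, so the projection of these pairs to $a$ has fibers of positive dimension, and its image is not dense.

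There are finitely many choices of ranks and of components. Hence, for a generic $a$, we get $\xi+h_g=0$ for all $g$. Since $h_1=0$, all of $\xi$ and $h$ vanish, and then $\dot a=0$ by \eqref{eq:kernel}.
\end{proof}

\section{Proofs of Lemmas}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
\textit{Step 1}: Let $u=e^{\bm\gamma}$ satisfy \ref{R1}, and let $(\bm\beta',\bm\gamma',\bm\lambda')$ give the same distributions as $\pars$. Put $u'=e^{\bm\gamma'}$. We show that the two parameters agree up to relabeling, provided that
\begin{equation}\label{eq:good}
w_i\notin E(u,u)\text{ for every }i,\qquad w_g\notin E(u,u')\text{ for some }g .
\end{equation}
By \eqref{eq:tilt}, $w_i\in s_i\cdot W_{u'}$, where $s_i=t_i'/t_i$. The second condition gives $s_g\cdot W_{u'}=W_u$. Then $w_i\in(s_i/s_g)\cdot W_u$, and the first condition gives $s_i\cdot W_{u'}=W_u$ for every $i$. By \ref{R1}, $s_iu'$ is a permutation of $u$, so $s_i^C\prod_cu'_c=\prod_cu_c$.

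All entries are positive, so $s_i$ does not depend on $i$. That is, $\bm z_{ij}^T(\bm\lambda'_{jb}-\bm\lambda_{jb})$ is constant in $i$, and the full rank of the design gives $\bm\lambda'=\bm\lambda$. Hence $s_i=1$, and after relabeling $u'=u$. The independence of the columns of $\Psi_u$ gives $a'_i=a_i$, so the class probabilities of all subjects agree. Using full rank once more, $\bm\beta'=\bm\beta$.

\textit{Step 2}: Let $u$ be rigid, and put $n=(C-1)m+1$. Consider the tuples $(u',a_1,\dots,a_n)$ with $u'_0=1$ and $\Psi_ua_g\in E(u,u')$ for all $g$. By \ref{R2}, they form a set of dimension at most $(C-1)m+n(C-1)<nC$. So a nonzero polynomial $f(a_1,\dots,a_n)$ vanishes on their projection. The projection is stable under rescaling each $a_g$, so we may take $f$ homogeneous in each $a_g$. Similarly, a nonzero homogeneous polynomial $f_0(a)$ vanishes whenever $\Psi_ua\in E(u,u)$. Thus \eqref{eq:good} holds for all competitors if $f_0(a_i)\neq0$ for all $i$ and $f\neq0$ at some $n$ subjects.

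Under \ref{D1}, choose $n$ subjects with linearly independent $\bm x_g$. For fixed $\bm\gamma$ and $\bm\lambda$, the map from $\bm\beta$ to the numbers $\log(a_{gc}/a_{g0})$, $c\geq1$, is affine and onto. So $f\neq0$ for almost every $\bm\beta$. The same argument applies to each $f_0(a_i)$, because $\bm x_i\neq\bm0$.

Under \ref{D2}, let $\Lambda$ be the rational span of the entries of $\bm\lambda$. For almost every $\bm\beta$, the coefficients $\beta_{11},\dots,\beta_{1,C-1}$ of $x_{i1}$ are rationally independent modulo $\Lambda$. Up to a factor common to all classes,
\[
a_{ic}=\exp(\bm x_i^T\bm\beta_c)\Big/\prod_j\sum_b\exp(\gamma_{jbc}+\bm z_{ij}^T\bm\lambda_{jb}).
\]
Substitute this in any nonzero homogeneous polynomial, clear the denominators, and regard the result as a function of $x_{i1}$. Each monomial gives a nonzero sum of exponentials, and different monomials have their rates in different cosets of $\Lambda$. The function is therefore analytic and not identically zero, so it vanishes with probability zero. This handles $f_0$. Applying it to one subject at a time and using independence handles $f$. This proves (i).

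\textit{Step 3}: In (ii), the fiber of $G$ through a generic point is finite. If $u'\in\mathcal U$ and $\Psi_ua_g\in s_g\cdot W_{u'}$ for $g=1,\dots,p$, then $s_1u'$ is the first coordinate of a point of that fiber. So, for generic $(u,a_1,\dots,a_p)$, these $u'$ form finitely many $\T$-orbits. By \ref{R2}, a generic $a_{p+1}$ satisfies $\Psi_ua_{p+1}\notin E(u,u')$ for all of them.

Hence the points $(u,a_1,\dots,a_{p+1})$ for which some $u'\in\mathcal U$ has $\Psi_ua_g\in E(u,u')$ for all $g$ form a constructible set that is not dense. For a generic $u$, and thus for almost every real $\bm\gamma$, this provides a polynomial $f$ as in Step 2 with $n=p+1$. The argument given under \ref{D1} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
Consider the algebraic set $\{(s,w)\in\T\times W_u:s\cdot w\in W_{u'}\}$. Since $E(u,u')$ is dense, this set has an irreducible component $Z$ whose points with $s\cdot W_u\neq W_{u'}$ project onto a dense subset of $W_u$. Thus $\dim Z\geq C$ and $W_u\subseteq Y_{u'}$. Moreover, $s$ is not constant on $Z$. Otherwise we would have $s\cdot W_u\subseteq W_{u'}$, with equality because $\dim W_{u'}\leq C$.

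Define $\pi:Z\to W_{u'}$ by $\pi(s,w)=s\cdot w$. Since $D$ is $\T$-invariant and does not contain $W_u$, the open set $\pi^{-1}(W_{u'}\setminus D)$ is nonempty. Over $W_{u'}\setminus D$ the map $\pi$ is proper. Indeed, if $s\cdot w$ converges to a point outside $D$, then a subsequence of $s$ converges in $\T$, and $w$ converges along it. The fibers over $W_{u'}\setminus D$ are therefore compact affine varieties, hence finite. It follows that $\dim Z=\dim W_{u'}=C$ and that $\pi$ has dense image. So $W_{u'}\subseteq Y_u$, which proves $Y_{u'}=Y_u$.

We know that $D\cap W_{u'}\neq W_{u'}$. Suppose that it has codimension at least two, and fix a coordinate $s_{jb}$. The elementary symmetric functions of its values on a generic fiber of $\pi$ are rational functions on the vector space $W_{u'}$. By properness, they are bounded near every point outside $D$. They therefore have no pole along a hypersurface, so they are polynomials.

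The connected group $\CC^*$ acts by rescaling $w$ and preserves the component $Z$. Hence these polynomials are homogeneous of degree zero, that is, constant. So $s_{jb}$ takes finitely many values on a dense subset of the irreducible set $Z$, and it is constant on $Z$. This holds for every $(j,b)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
(i) Fix $j\in\mathcal B$, and divide the profiles into two parts according to the value of $(\partial\bm\alpha)_j$. For $\bm\alpha$ and $\bm\alpha'$ in the same part, the equation $\partial\bm\alpha+\bm e_l=\partial\bm\alpha'+\bm e_j$ forces $l=j$ and $\bm\alpha=\bm\alpha'$. So the columns $\bm\alpha$ of one part and the corresponding rows $\partial\bm\alpha+\bm e_j$ form a diagonal submatrix of $L_\xi$ with entries $\xi_j(\bm\alpha)$.

If $\rank L_\xi\leq e$, then $\xi_j$ is therefore nonzero on at most $2e$ profiles. Each free value of $\xi_j$ is shared by at least $2^{K-\kappa}$ profiles, so at most $2^{\kappa+1-K}e$ of these values are nonzero. Summing over $j$ shows that the set lies in finitely many coordinate subspaces of at most the stated dimension.

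(ii) The set is an affine variety in $\CC^n$. Its directions at infinity form a cone of the same dimension, which lies in $\{h:\rank L_h\leq e\}$. So we may assume that $\xi=0$. We may also assume that $e<2^K$.

For $\bm r\in\{0,1\}^J$, the matrix $L_h$ maps the vector $(\chi_{\partial\bm\alpha}(\bm r))_{\bm\alpha}$ to $\sum_{j\in\mathcal B}(-1)^{r_j}h_j$ times the vector $(\chi_y(\bm r))_y$. As $\bm r$ varies, the first vector runs equally often through the $2^K$ characters of $\mathbb F_2^K$, and distinct characters give orthogonal second vectors. Thus $2^{-K}\rank L_h$ is the proportion of sign vectors $\sigma\in\{\pm1\}^n$ with $\sigma^Th\neq0$.

Our set is therefore a finite union of subspaces, each annihilated by at least $(1-2^{-K}e)2^n>0$ sign vectors. If such a subspace has dimension $l$, then $l\leq n-1$, and these sign vectors lie in a space of dimension $n-l$. That space projects injectively to some $n-l$ coordinates, so it contains at most $2^{n-l}$ sign vectors. Hence
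\[
2^{-K}e\geq1-2^{-l}\geq\frac{l}{l+1}\geq\frac ln . \qedhere
\]
\end{proof}

\end{document}
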